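# ON THE SPEED OF ESTIMATING THE WHOLE LAW OF A MARKOV PROCESS WHOSE TRANSITION DENSITY IS BOUNDED ABOVE AND BELOW

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Gänssler [8] carried Dudley's bound [6] over to the empirical measure of the transitions of a Markov process satisfying Doeblin's Hypothesis $(D_0)$. On a state space of dimension $D>1$, his theorem recovers the law of two consecutive states from a path of length $n$ at the speed $n^{-1/(2D)}$. That law determines the process, but not continuously, and the empirical measure of $m$ consecutive states can be as slow as $n^{-1/(mD)}$.

We ask how fast the process itself can be recovered. Suppose that the transition density lies between two known positive constants and is otherwise merely measurable. We shall show that on $[0,1]^D$ the minimax mean error for the whole stationary law, in Ornstein's distance $\bar d$, is
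$$n^{-1/3}\quad(D=1),\qquad n^{-1/4}\quad(D=2),\qquad n^{-1/(2D)}\quad(D\ge3).$$
The first two speeds hold up to a power of $\log n$, and the third up to constants (Theorems 3.1 and 4.1). Thus for $D\ge3$ the whole process costs no more than one transition. We obtain the exponent for every real dimension $D>0$. The upper bounds also hold for hidden Markov processes with the same density bounds, whatever the size of the hidden state space.

Under $(D_0)$ and an upper bound on the density alone, we find the exact exponent for each finite-dimensional law. On $[0,1]$ it is $1/2$ for pairs, $3/8$ for triples and $1/3$ from then on. For the whole law in this larger class we prove a polynomial speed, but do not determine the best exponent (Corollary 3.2). Without the upper bound no polynomial speed is possible (Theorem 4.2).

Later work on empirical measures of Markov chains, such as [3] and [7], concerns a fixed marginal. The closest results known to us are those of Backhoff, Bartl, Beiglböck and Wiesel ([1], Theorem 6.1) and of Bartl and Eckstein [2]. They use independent paths of a fixed length and obtain exponents free of that length by assuming Lipschitz continuous kernels; see also [18] for smooth densities. It is shown in [2] that the Markov property alone gives no gain. Our results show that bounds on the density can replace continuity altogether, even for an infinite horizon and a single observed path. They do not contain those of [1] and [2], which allow singular kernels and give easily computed estimates, whereas ours require a search. For estimation in $\bar d$ on finite alphabets see [14] and [16], and for prediction with finitely many hidden states see [10].

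**2. Definitions and preliminaries.** Let $(\mathscr X,d)$ be a compact metric space of diameter at most 1, and let $D>0$ and $K\ge1$. For the upper bounds we assume:

(2.1) For $0<\varepsilon\le1$, $\mathscr X$ can be covered by at most $K\varepsilon^{-D}$ balls of radius $\varepsilon$.

For the lower bounds we assume:

(2.2) $\mathscr X$ has no isolated points, and for each $N\ge2$ it contains $N$ points at mutual distances at least $K^{-1}N^{-1/D}$.

The cube $[0,1]^D$ with the maximum metric has both properties.

As in [8], $P[f]$ is the integral of $f$ with respect to $P$. For laws $P,Q$ of $\mathscr X$-valued processes put
$$\bar d_m(P,Q):=m^{-1}\sup_F|P[F]-Q[F]|,\qquad \bar d=\bar d_\infty:=\sup_m\bar d_m,$$
where $F$ runs through the functions of $x_1,\dots,x_m$ which are 1-Lipschitz in each variable. By Kantorovich duality, $\bar d_m$ is the least mean of $m^{-1}\sum_{t\le m}d(X_t,X'_t)$ over all couplings. In particular $\bar d_2$ is equivalent to the metric $\beta$ of [8]. For stationary laws $m\bar d_m$ is superadditive, so $\bar d=\lim\bar d_m$. This is Ornstein's distance in the form given in [9].

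Let $(Z_t)$ be a stationary Markov process on a standard Borel space, with marginal $\pi$ and transition probabilities $p(z,z')\pi(dz')$. Hypothesis $(D_0)$ ([5], V.5) will be used in the form
$$|\Pr\{Z_t\in A\mid Z_0=z\}-\pi(A)|\le\gamma\rho^t\qquad\text{for all } z,\ A,\ t\ge1.\tag{2.3}$$
Fix $\kappa>1$, $\gamma>0$ and $0<\rho<1$. We consider the laws of processes $X_t=\varphi(Z_t)$, where $\varphi$ is any measurable map into $\mathscr X$.

- The class $\mathfrak D$ consists of those for which $p\le\kappa$ and (2.3) hold.
- The class $\mathfrak D^+$ consists of those for which $\kappa^{-1}\le p\le\kappa$. Here (2.3) holds automatically with $\gamma=1$ and $\rho=1-\kappa^{-1}$.

Markov processes on $\mathscr X$ are the case $Z=X$. Random observations of $Z_t$ are included by adjoining the observation to the state. Two-sided bounds with respect to another probability measure, such as Lebesgue measure on the cube, give two-sided bounds with respect to $\pi$ with $\kappa^2$ in place of $\kappa$.

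An estimate $\hat P_n$ is a law depending measurably on $X_1,\dots,X_n$. It may use the constants above, but not $\pi$, $p$, $\varphi$ or the hidden space. The letters $c,C$ denote positive constants which never depend on $n$, on the law within its class, or on the quantities $N,L,\delta$ introduced below.

The exponents are defined, for $2\le m\le\infty$, by
$$s_\ell:=\Big\lfloor\frac{(\ell-1)^2}4\Big\rfloor,\qquad \alpha_m:=\min\Big\{\frac12,\ \inf_{2\le\ell\le m}\frac{s_\ell+2/D}{2(s_\ell+\ell)}\Big\},\tag{2.4}$$
where $\ell$ is an integer. Put also
$$x_\ell:=\frac1{s_\ell+\ell},\qquad \psi_r(x):=\frac r2\Big(\frac1{r+1}-x\Big)\quad(r=1,2,\dots),\qquad R:=\lfloor2/D\rfloor+1.$$

LEMMA 2.1. (i) *The infimum defining $\alpha_\infty$ is attained at $\ell=2R$, and*
$$\alpha_\infty=\frac{R(R-1)+2/D}{2R(R+1)}.$$
*For every $x\in[0,\frac12]$ there is an $r\le R$ with $\psi_r(x)\ge0$ and $x/D+\psi_r(x)\ge\alpha_\infty$.*

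(ii) *Let $m<\infty$. For $x\in[x_m,\frac12]$ there is an $r\le m$ with $\psi_r(x)\ge0$ and $x/D+\psi_r(x)\ge\alpha_m$. For $x\in[0,x_m]$ we have $x/D+(1-mx)/2\ge\alpha_m$.*

PROOF. We have $x_{2r}=1/(r(r+1))$ and $x_{2r+1}=(r+1)^{-2}$. Substitution gives $\psi_r(x_\ell)=s_\ell x_\ell/2$ for $\ell=2r,2r+1,2r+2$. Hence the function equal to $x/D+\psi_r(x)$ on $[x_{2r+2},x_{2r}]$ is continuous on $(0,\frac12]$, and its value at $x_\ell$ is the $\ell$th fraction in (2.4). Its slope $1/D-r/2$ is nonnegative for $r<R$ and negative for $r\ge R$. So its minimum lies at $x_{2R}$, and (i) follows if we use $r=R$ on all of $[0,x_{2R}]$. Part (ii) follows by linear interpolation, since $(1-mx_m)/2=s_mx_m/2$. □

In particular $\alpha_\infty=1/3$ for $D=1$, and $\alpha_m=1/(2D)$ for all $m$ when $D\ge2$.

For $L\le n$ let $Q_n^L$ be the empirical measure of the first $\lfloor n/L\rfloor$ disjoint blocks of $L$ observations. Write $\|\mu\|_{\mathscr F}:=\max_{f\in\mathscr F}|\mu[f]|$.

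LEMMA 2.2. *If $P\in\mathfrak D$ and $\mathscr F$ is a finite family of measurable functions from $\mathscr X^L$ to $[-1,1]$, then*
$$P\big[\|Q_n^L-P\|_{\mathscr F}\big]\le C(\gamma,\rho)\,\{L\log(2|\mathscr F|)/n\}^{1/2}.$$

PROOF. Let $\xi_k$ be the value of $f\in\mathscr F$ on the $k$th block. For $k>i$, (2.3) shows that the conditional mean of $\xi_k$ given $Z_1,\dots,Z_{iL}$ differs from $P[f]$ by at most $2\gamma\rho^{k-i}$. The Doob martingale of $\sum_k\xi_k$ therefore has increments bounded by $2+4\gamma/(1-\rho)$. Azuma's inequality and a union bound give the assertion. □

For a finite Borel partition $\mathscr A$ of $\mathscr X$, whose cells will be called letters, put
$$\Delta_{\mathscr A,L}(P,Q):=\sum_{a_1,\dots,a_L\in\mathscr A}|(P-Q)\{X_1\in a_1,\dots,X_L\in a_L\}|.$$
Under (2.1) there are, for each $J$, successively finer partitions $\mathscr A_0=\{\mathscr X\},\mathscr A_1,\dots,\mathscr A_J$ with
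$$|\mathscr A_j|\le K2^{jD},\qquad \operatorname{diam}a\le h_j:=2^{2-j}\quad(a\in\mathscr A_j).\tag{2.5}$$
To obtain them, choose a $2^{-j}$-net for each $j$. Send each point to a nearest point of the $J$th net, and each point of a net to a nearest point of the preceding one, breaking ties in a fixed order. The cells are the nonempty fibres of the composed maps.

For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ the Hilbert–Schmidt norm. The eigenvalues of a positive compact operator are $\lambda_1\ge\lambda_2\ge\cdots$. We put $0/0:=0$.

**3. Extension of Gänssler's result to the whole process.** Since $p$ need not be continuous, the sequence of cells visited by the process may be far from Markov, however fine the partition. We shall show that on $N$ cells its law nevertheless has only about $N^2$ effective parameters at any fixed accuracy, with polynomial dependence on the word length (Lemma 3.3). We then bound $\bar d$ by a sum over scales which involves only short words (Lemma 3.4).

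Word probabilities will be written as products of operators, as in [11]. The operators are compressed in a way related to balanced truncation [13], the accurately retained entries forming a hyperbolic cross.

LEMMA 3.1. *Let $(a_t)$ be i.i.d. on at most $2N$ letters, with expectation $\mathsf E$. Let $V_t=V_t(a_t,a_{t+1})$ be operators on a Hilbert space with $\|V_t\|_2\le\kappa$. Let $\xi_t$ be integrable vectors, depending only on $a_t,a_{t+1},\dots$, with $\xi_t=V_t\xi_{t+1}$. Then for $r\ge1$ the operator*
$$\Sigma_t^r(a):=\mathsf E\big[\xi_t\otimes\xi_t/\|\xi_{t+r}\|\ \big|\ a_t=a\big]$$
*satisfies*
$$\lambda_k(\Sigma_t^r(a))\le C(r,\kappa)\,\mu_k\,\mathsf E\|\xi_{t+r}\|,\qquad \mu_k:=\min\{k^{-1},\,N^{r(r-1)/2}k^{-r}\}.$$

PROOF. The trace is at most $\kappa^{2r}\mathsf E\|\xi_{t+r}\|$. This gives the bound with $k^{-1}$, and the lemma for $r=1$. If $w$ is the law of a letter, then
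$$\Sigma_t^{r+1}(a)=\sum_b w_b\,V_t(a,b)\,\Sigma^r_{t+1}(b)\,V_t(a,b)^*.$$
Remove from each $\Sigma^r_{t+1}(b)$ its first $i:=\lfloor k/(4N)\rfloor$ spectral terms. The part removed from the sum has rank at most $k/2$. The remainder has trace at most $\kappa^2\max_b\lambda_{i+1}(\Sigma^r_{t+1}(b))$. By Weyl's inequality, $\lambda_k(\Sigma_t^{r+1}(a))$ is at most $2/k$ times this trace. Since $i+1\ge k/(4N)$, induction on $r$ completes the proof. □

LEMMA 3.2. *Let $M\ge1$ and $0<\tau\le1$. The ball $\{\|V\|_2\le\kappa\}$ of $M\times M$ matrices has a subset $\mathscr S$ with*
$$\log|\mathscr S|\le C(\kappa)M\log(eM)\log(e/\tau)$$
*such that for each $V$ in the ball some $S\in\mathscr S$ satisfies*
$$\|S-V\|\le\tfrac12,\qquad \sum_{ij\le M}(S_{ij}-V_{ij})^2\le\tau^2.\tag{3.1}$$

PROOF. By the singular value decomposition, $V$ is within $1/8$ in operator norm of a sum of $\lceil64\kappa^2\rceil$ matrices $\xi\otimes\zeta$ with $\|\xi\|,\|\zeta\|\le\kappa^{1/2}$. Discretizing these vectors, we cover the ball by $e^{CM}$ sets of operator diameter at most $1/2$.

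There are at most $M\log(eM)$ pairs $(i,j)$ whose product is at most $M$. So the ball is also covered by $(1+4\kappa/\tau)^{M\log(eM)}$ sets of diameter at most $\tau$ in the Euclidean seminorm of these entries. Choose one matrix of the ball from each nonempty intersection of a set of the first cover with a set of the second. □

LEMMA 3.3. *Let $|\mathscr A|\le N$, $L\ge2$, $0<\delta\le1$, and let $r\ge1$ be an integer. The laws on $\mathscr A^L$ induced by all processes with $p\le\kappa$ can be covered by at most*
$$\exp\big\{C(r,\kappa)\,L^4N^{r+1}\delta^{-2/r}\log^2(eLN^{r-1}/\delta)\big\}$$
*balls of radius $\delta$ in $\ell^1(\mathscr A^L)$.*

PROOF. It suffices to obtain the radius $(1+\kappa)\delta$.

*Step 1: representation.* Write $\pi(a)$ for $\pi(\varphi^{-1}a)$. Let $\pi_a$ be $\pi$ conditioned on $\varphi^{-1}a$, chosen arbitrarily if $\pi(a)=0$. A word has probability $g\prod\pi(a_i)$, where
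$$g(a_s,\dots,a_t):=\int\prod_{i=s}^{t-1}p(z_i,z_{i+1})\prod_{i=s}^t\pi_{a_i}(dz_i),$$
and $g:=1$ for the empty word.

Round each $\pi(a)$ down to a multiple $w_a$ of $1/\lceil NL/\delta\rceil$. There are at most $\{e(2+L/\delta)\}^N$ possibilities for $w$. By stationarity, replacing $\prod\pi(a_i)$ with $\prod w_{a_i}$ changes the law in $\ell^1$ by at most $L\sum_a(\pi(a)-w_a)\le\delta$. Give the missing mass to an extra letter, and put $g:=0$ on words containing it. From now on $(a_t)_{t\in\mathbf Z}$ are i.i.d. with law $w$. Then $\mathsf Eg\le1$ for words of every length.

Embed each $L^2(\pi_a)$ isometrically in $H=\ell^2$ so that the constant 1 becomes the first unit vector $e_1$. For $1\le t<L$ let $T_t=T_t(a_t,a_{t+1})$ be the operator from $L^2(\pi_{a_{t+1}})$ to $L^2(\pi_{a_t})$ with kernel $p$, extended by zero to $H$. It is zero if either letter is the extra one. For all other $t$ let $T_t:=e_1\otimes e_1$. Always $\|T_t\|_2\le\kappa$.

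Put $T_{s,t}:=T_s\cdots T_{t-1}$, with $T_{t,t}$ the identity. Define $u_t$ and $v_t$ by
$$u_t=e_1\ \ (t\le1),\quad u_{t+1}=T_t^*u_t;\qquad v_t=e_1\ \ (t\ge L),\quad v_t=T_tv_{t+1}.$$
Then $g(a_1,\dots,a_L)=\langle e_1,v_0\rangle$. For $1\le s<t\le L$ the kernel of $T_{s,t}$ is at most $\kappa^2g(a_{s+1},\dots,a_{t-1})$. The factors outside this range are projections of rank one. Hence, for all $s<t$,
$$\mathsf E[\|T_{s,t}\|_2\mid a_t]\le\kappa^2,\qquad \mathsf E\|u_t\|\le\kappa^2,\qquad\mathsf E\|v_t\|\le\kappa^2.\tag{3.2}$$

*Step 2: coordinates adapted to the past.* For $0\le t<L$ define $A_t=A_t(a_t)$ by
$$A_t:=\delta^{-2}\,\mathsf E\Big[\frac{u_t\otimes u_t}{\|u_{t-r}\|}\,\Big|\,a_t\Big]+\sum_{0\le s<t}\mathsf E\Big[\frac{T_{s,t}^*T_{s,t}}{\|T_{s,t}\|_2}\,\Big|\,a_t\Big].$$
The first term will control the final error, and the second will keep the approximation from growing exponentially in $L$. Lemma 3.1 with time reversed applies to the first term, and the second has trace at most $\kappa^2L$. By Weyl's inequality,
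$$\lambda_i(A_t)\le C(\delta^{-2}\mu_i+L/i).\tag{3.3}$$
Let $\xi$ depend only on $a_t,a_{t+1},\dots$. Conditioning on these letters and using Schwarz's inequality with (3.2), we get
$$\mathsf E|\langle u_t,\xi\rangle|\le\kappa\delta\,\mathsf E\|A_t^{1/2}\xi\|,\qquad \mathsf E\|T_{s,t}\xi\|\le\kappa\,\mathsf E\|A_t^{1/2}\xi\|\quad(0\le s<t).\tag{3.4}$$

Take $\mathscr S$ from Lemma 3.2 with
$$M:=\lceil C_0L^3N^{r-1}\delta^{-2/r}\rceil,\qquad\tau:=\delta/(C_0L^2),$$
where $C_0=C_0(r,\kappa)$ is large. Let $\Phi_t=\Phi_t(a_t):\mathbf R^M\to H$ be the isometry taking the unit vectors to the first $M$ eigenvectors of $A_t$, completed by null vectors if necessary. Since $A_0=\delta^{-2}e_1\otimes e_1$, we may take $\Phi_0$ to be the standard inclusion. For $t\ge L$ also let $\Phi_t$ be the standard inclusion.

*Step 3: encoding.* We construct vectors $y_t\in\mathbf R^M$, depending on $a_t,a_{t+1},\dots$, backwards from $y_t:=e_1$ for $t\ge L$. Let $0\le t<L$ and suppose that $y_q$ is defined for $q>t$. Form
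$$B_t:=\mathsf E\big[y_{t+1}\otimes y_{t+1}/\|y_{t+1+r}\|\ \big|\ a_{t+1}\big].$$
By a rule fixed in advance, choose an orthogonal matrix $O_t=O_t(a_{t+1})$ such that $O_t^*B_tO_t$ is diagonal with nonincreasing entries. Choose $S_t=S_t(a_t,a_{t+1})\in\mathscr S$ satisfying (3.1) for the matrix $\Phi_t^*T_t\Phi_{t+1}O_t$, and put
$$y_t:=S_tO_t^*y_{t+1}.$$
The matrix $O_t$ is computed from $w$ and the functions already constructed. Consequently $y_0$ is determined by $w$ and at most $L(N+1)^2$ elements of $\mathscr S$. The number of possible pairs $(w,y_0)$ is therefore within the asserted bound.

*Step 4: the error.* Put $\hat v_t:=\Phi_ty_t$ and $\varepsilon_t:=\hat v_t-T_t\hat v_{t+1}$. Then
$$\hat v_t-v_t=\sum_{q=t}^{L-1}T_{t,q}\varepsilon_q.\tag{3.5}$$
We prove by backward induction that
$$\mathsf E\|A_t^{1/2}\varepsilon_t\|\le1/L,\qquad\mathsf E\|y_t\|\le4\kappa^2\qquad(0\le t<L).\tag{3.6}$$
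The second inequality is trivial for $t\ge L$. Assume (3.6) for indices greater than $t$. Lemma 3.1 then gives $\lambda_j(B_t)\le C\mu_j$.

We have $\varepsilon_t=UO_t^*y_{t+1}$, where $U:=\Phi_tS_t-T_t\Phi_{t+1}O_t$ and $\|U\|_2\le2\kappa$. Let $U_{ij}$ be its entries with respect to the eigenvectors of $A_t$ and the unit vectors of $\mathbf R^M$. By (3.1), $\sum_{ij\le M}U_{ij}^2\le\tau^2$. Schwarz's inequality and (3.3) yield
$$\begin{aligned}\big(\mathsf E[\|A_t^{1/2}\varepsilon_t\|\mid a_t,a_{t+1}]\big)^2&\le\mathsf E\|y_{t+1+r}\|\sum_{i,j}\lambda_i(A_t)\lambda_j(B_t)U_{ij}^2\\&\le C\big\{L\delta^{-2}\tau^2+\delta^{-2}N^{r(r-1)}M^{-r}+L/M\big\}.\end{aligned}$$
The first term comes from $ij\le M$ and the other two from $ij>M$. The constant $C$ does not depend on $C_0$, so for large $C_0$ the right side is at most $L^{-2}$. This is the first part of (3.6).

By (3.5), $T_t\hat v_{t+1}=v_t+\sum_{t<q<L}T_{t,q}\varepsilon_q$. Its mean norm is at most $\kappa^2+\kappa\le2\kappa^2$, by (3.2), (3.4) and the induction hypothesis. The first inequality in (3.1) gives
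$$\|y_t\|\le\|T_t\hat v_{t+1}\|+\tfrac12\|y_{t+1}\|,$$
and the second part of (3.6) follows.

Finally, (3.4)–(3.6) give
$$\mathsf E|\langle e_1,y_0\rangle-g(a_1,\dots,a_L)|\le\sum_{q=0}^{L-1}\mathsf E|\langle u_q,\varepsilon_q\rangle|\le\kappa\delta.$$
Average $\langle e_1,y_0\rangle$ over $a_0$, multiply by $\prod_{i=1}^Lw_{a_i}$, and restrict to $\mathscr A^L$. The resulting functions are the required centres. □

The passage from a covering to a family of test functions is that of Yatracos [19].

COROLLARY 3.1. *In the situation of Lemma 3.3, with $L\le n$, there is a finite family $\mathscr F$ of functions on $\mathscr A^L$ such that for all $P,Q\in\mathfrak D$*

(i) $\Delta_{\mathscr A,L}(P,Q)\le4\delta+\|P-Q\|_{\mathscr F}$,

(ii) $P[\|Q_n^L-P\|_{\mathscr F}]\le C\{L^5N^{r+1}\delta^{-2/r}/n\}^{1/2}\log(eLN^{r-1}/\delta)$.

*There is also a family for which* (i) *holds with $\delta=0$ and the bound in* (ii) *is $C(LN^L/n)^{1/2}$.*

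PROOF. Take the functions $\operatorname{sgn}(\nu-\nu')$, where $\nu,\nu'$ are centres from Lemma 3.3. The triangle inequality gives (i), and Lemma 2.2 gives (ii). For the last assertion take all functions with values $\pm1$. □

Part (i) of the next lemma is Dudley's decomposition. Part (ii) combines it with a sequential comparison in the spirit of Marton [12], and with the classical forgetting property of conditioned chains ([4], Chapter 4).

LEMMA 3.4. *Take partitions as in* (2.5), *and write $\Delta_j(L):=\Delta_{\mathscr A_j,L}(P,Q)$.*

(i) *For all $P,Q$ and $m$,*
$$\bar d_m(P,Q)\le2h_J+\sum_{j=1}^Jh_{j-1}\Delta_j(m).$$

(ii) *For $P,Q\in\mathfrak D^+$, positive integers $l_j$ and $\theta:=1-\kappa^{-2}$,*
$$\bar d(P,Q)\le h_J+\kappa^2\sum_{j=1}^Jh_{j-1}\{2\Delta_j(2l_j+1)+8\theta^{l_j}\}.$$

PROOF. Fix $m$ and a function $F$ as in the definition of $\bar d_m$.

(i) Let $F_j$ be obtained from $F$ by moving every variable to a fixed point of its $\mathscr A_j$-cell. Then $F_0$ is constant and $|F-F_J|\le mh_J$. Moreover $F_j-F_{j-1}$ is a function on $\mathscr A_j^m$ bounded by $mh_{j-1}$. Summation gives the assertion.

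(ii) We may assume that the one-dimensional marginal of $Q$ charges every cell. Otherwise replace each observation, independently and with a small probability, by a random point whose law charges every cell. This stays within $\mathfrak D^+$, and we may let the probability tend to zero.

Condition either process on a box $B=\{X_1\in B_1,\dots,X_m\in B_m\}$ of positive probability. The hidden process is still Markov. Its transition from time $s$ to $s+1$ has the form
$$\frac{p(z,z')\,\nu(dz')}{\int p(z,\cdot)\,d\nu}\ \ge\ \kappa^{-2}\nu(dz'),$$
where the probability measure $\nu$ depends on the box only through $B_{s+1},\dots,B_m$. The backward transitions have the corresponding property. This has two consequences.

(a) Suppose that two boxes differ only in the $t$th side, and that both lie in a box whose sides have diameter at most $h$. Then the conditional means of $F$ differ by at most $2\kappa^2h$. Indeed, the transitions leading away from time $t$ are the same for both boxes. So the hidden paths can be coupled to differ at time $s$ with probability at most $\theta^{|s-t|}$.

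(b) Deleting the constraints at the times $s$ with $|s-t|>l$ changes the conditional law of $Z_t$ by at most $4\theta^l$ in $L^1$. Indeed, deleting those on the right does not change the $l$ backward transitions from $t+l$ to $t$, each of which contracts by $\theta$. Those on the left are then treated with the forward transitions.

Let $\mathscr G_{j,t}$ be generated by the $\mathscr A_j$-cells of $X_1,\dots,X_t$ and the $\mathscr A_{j-1}$-cells of $X_{t+1},\dots,X_m$. Put $F_{j,t}:=Q[F\mid\mathscr G_{j,t}]$. Then
$$F_{1,0}=Q[F],\qquad F_{j,m}=F_{j+1,0},\qquad|F_{J,m}-F|\le mh_J.$$
On an atom $B$ of $\mathscr G_{j,t-1}$, the function $F_{j,t}$ depends only on the $\mathscr A_j$-cell of $X_t$. By (a) its oscillation there is at most $2\kappa^2h_{j-1}$, and its conditional mean under $Q$ is $F_{j,t-1}$. Hence
$$|P[F_{j,t}-F_{j,t-1}]|\le\kappa^2h_{j-1}\sum_BP(B)\sum_{a\in\mathscr A_j}|P(X_t\in a\mid B)-Q(X_t\in a\mid B)|.$$
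By (b), at a cost of $8\theta^{l_j}$ in the double sum, we may replace $B$ by the box $B'$ which keeps only the constraints within distance $l_j$ of $t$. The new double sum is at most
$$\sum_{B',a}|(P-Q)(B'\cap\{X_t\in a\})|+\sum_{B'}|(P-Q)(B')|\le2\Delta_j(2l_j+1),$$
by stationarity. Now sum over $t$ and $j$ and divide by $m$. □

THEOREM 3.1. *Assume* (2.1).

(i) *There are estimates $\hat P_n$ with values in $\mathfrak D^+$ and a constant $C=C(D,K,\kappa)$ such that, for all $P\in\mathfrak D^+$ and $n\ge2$,*
$$P[\bar d(\hat P_n,P)]\le\begin{cases}Cn^{-1/(2D)},&D>2,\\ Cn^{-\alpha_\infty}(\log n)^{9/2},&D\le2.\end{cases}$$

(ii) *For $2\le m<\infty$ there are estimates $\hat P_n$ with values in $\mathfrak D$ and a constant $C=C(D,K,\kappa,\gamma,\rho,m)$ such that, for all $P\in\mathfrak D$ and $n\ge2$,*
$$P[\bar d_m(\hat P_n,P)]\le\begin{cases}Cn^{-1/(2D)},&D>2,\\ Cn^{-\alpha_m}(\log n)^2,&D\le2.\end{cases}$$

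PROOF. Since $\bar d\le1$, we may suppose $n$ large. Let $J$ be the largest integer with $2^{2DJ}\le n$.

(i) Let $l_j$ be the least integer with $\theta^{l_j}\le4^{-(J-j+1)}$, and put $L_j:=2l_j+1$. Then
$$L_j\le C(J-j+1),\qquad\sum_j2^{-j}\theta^{l_j}\le2^{-J}.$$
For $1\le j\le J$ write $2^{jD}=n^x$, so that $x\le\frac12$. Choose $r$ by Lemma 2.1 (i), and put $\delta_j:=n^{-\psi_r(x)}\le1$ and $N_j:=\lfloor K2^{jD}\rfloor$. Then
$$N_j^{r+1}\delta_j^{-2/r}/n\le C\delta_j^2,\qquad2^{-j}\delta_j\le n^{-\alpha_\infty}.\tag{3.7}$$
Let $\mathscr F_j$ be the family of Corollary 3.1 for $\mathscr A_j,L_j,r,\delta_j$. Take for $\hat P_n$ a law $Q\in\mathfrak D^+$ which minimizes, to within $1/n$,
$$\sum_{j=1}^J2^{-j}\|Q_n^{L_j}-Q\|_{\mathscr F_j}.$$
This criterion depends only on the $\mathscr A_J$-cells of the observations. So there are only finitely many choices to make, and $\hat P_n$ is measurable. As $P$ competes in the minimization, Corollary 3.1 (i) gives
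$$\sum_j2^{-j}\Delta_{\mathscr A_j,L_j}(P,\hat P_n)\le\frac1n+\sum_j2^{-j}\big\{4\delta_j+2\|Q_n^{L_j}-P\|_{\mathscr F_j}\big\}.$$
By Lemma 3.4 (ii), Corollary 3.1 (ii) and (3.7),
$$P[\bar d(\hat P_n,P)]\le C\Big\{\frac1n+2^{-J}+\sum_{j=1}^J2^{-j}\delta_jL_j^{5/2}\log(eL_jN_j^{r-1}/\delta_j)\Big\}.\tag{3.8}$$
Here $2^{-J}\le2n^{-1/(2D)}\le2n^{-\alpha_\infty}$, while $J$, $L_j$ and the logarithm are all at most $C\log n$. This gives the bound for $D\le2$.

If $D>2$, then $r=1$ at every level and $N_j$ disappears from the logarithm. With $i:=J-j$, the number $\delta_j$ lies between constant multiples of $2^{-iD/2}$. The sum in (3.8) is therefore at most
$$C2^{-J}\sum_{i\ge0}2^{i(1-D/2)}(i+1)^{7/2}\le Cn^{-1/(2D)}.$$

(ii) Repeat the argument with the class $\mathfrak D$, with $L_j=m$, and with Lemma 3.4 (i). For $D>2$ again take $r=1$ throughout. For $D\le2$ choose $r$ by Lemma 2.1 (ii) when $x\ge x_m$, and use the second family of Corollary 3.1 when $x<x_m$. Each level then contributes at most $Cn^{-\alpha_m}\log n$. □

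The minimization may be restricted to any subclass known to contain $P$. In particular, if $X$ itself is Markov with the stated density bounds, the estimate can be taken to be Markov too.

COROLLARY 3.2. *Assume* (2.1) *with $D>2$. There are estimates such that*
$$P[\bar d(\hat P_n,P)]\le Cn^{-1/(2D+5)}\log n\qquad\text{for all }P\in\mathfrak D,\ n\ge2.$$

PROOF. Choose $t_0$ with $2\gamma\rho^{t_0}\le\frac12$. By (2.3), two copies of the hidden process can be coupled so that they agree after a mean time of at most $2t_0$. Restart the process from $\pi$ after the times $m,2m,\dots$, inserting the restarts one at a time from left to right. Each changes the mean of a function which is 1-Lipschitz in each variable by at most $C$. Coupling the resulting independent blocks, we obtain
$$\bar d(P,Q)\le\bar d_m(P,Q)+C/m\qquad(P,Q\in\mathfrak D).$$
Let $J$ be the largest integer with $2^{(2D+5)J}\le n$. Use the minimum distance estimate over $\mathfrak D$ with $m=L_j=2^J$, $r=1$ and $\delta_j=2^{-(J-j)D/2}$. The bound in Corollary 3.1 (ii) is then $C\delta_j\log n$. By Lemma 3.4 (i), the mean error is at most $C2^{-J}\log n$. □

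**4. Optimality of the speed.** We shall show that the exponents of Theorem 3.1 cannot be improved, even for fully observed Markov processes arbitrarily close to independence. The first step is to conceal a hidden state in the fine position of the observation. Concealment of this kind underlies the negative results of [15] and [2]. We use Fano's inequality and the Varshamov–Gilbert bound ([17], Chapter 2).

LEMMA 4.1. *Assume* (2.2). *For each $\omega$ in a finite set $\Omega$, let a finite stationary Markov chain be given, with positive rational stationary probabilities and transition density $p_\omega$. Let $Y_t$ be a function of its state at time $t$, uniformly distributed on a common set of $V\ge2$ letters. Suppose that*

(a) *the laws of $(Y_1,\dots,Y_\ell)$ for different $\omega$ are at total variation distance at least $\varepsilon$;*

(b) *each law of $(Y_1,\dots,Y_n)$ has Kullback–Leibler divergence at most $\frac12\log|\Omega|-\log2$ from the uniform law.*

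*Then for every estimate there is a stationary Markov law $P$ on $\mathscr X$, whose transition density takes only values of some $p_\omega$, such that*
$$P[\bar d_\ell(\hat P_n,P)]\ge c(K)\,\varepsilon V^{-1/D}/\ell.$$

PROOF. Put $h:=V^{-1/D}/(3K)$. Assign to the letters balls of radius $h$ at mutual distances at least $h$. Since $\mathscr X$ has no isolated points, each ball carries a nonatomic probability measure. Let $\pi$ be the average of these measures, and cut each ball into $G$ pieces of equal measure.

Given $\omega$, label the pieces of the ball of each letter by the states which show that letter, in proportion to their stationary probabilities. This is possible for arbitrarily large $G$. Run the chain, and draw $X_t$ from $\pi$ conditioned on the pieces labelled by the current state. Then $X$ is a stationary Markov process with marginal $\pi$, and its transition density is $p_\omega$ evaluated at the labels. By (a), processes with different $\omega$ are at $\bar d_\ell$-distance at least $h\varepsilon/\ell$, whatever their labellings.

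Now choose $\omega$, and then the labelling, uniformly at random. Given the states, the $n$ pieces visited are distinct with probability tending to 1 as $G\to\infty$. On this event they are, by symmetry, uniform among the distinct choices in the prescribed balls. Up to an error $o(1)$ in total variation, the data are therefore obtained from $Y_1,\dots,Y_n$ by a randomization which does not depend on $\omega$.

By (b) and Fano's inequality, every guess of $\omega$ is wrong with probability at least $\frac12-o(1)$. On the other hand, an estimate with error less than $h\varepsilon/(2\ell)$ identifies $\omega$. The assertion follows. □

The next lemma shows how much information about $\ell$ consecutive letters can pass through a bounded density.

LEMMA 4.2. *Let $\ell\ge2$, $N\ge1$ and $0<\eta\le\frac12$, and write $[N]:=\{1,\dots,N\}$. There is a $\delta$ with*
$$c(\ell,\eta)N^{-s_\ell/2}\le\delta\le N^{-s_\ell/2}$$
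*and the following property. For each $\omega:[N]^\ell\to\{\pm1\}$ there are a finite Markov chain with uniform stationary law and $|p_\omega-1|\le\eta$, and a function $Y_t=(a_t,\zeta_t,\zeta'_t)$ of its state, uniform on $[N]\times\{\pm1\}^2$, such that*

(i) *$(Y_1,\dots,Y_\ell)$ has density $1+\delta\zeta_1\zeta'_\ell\,\omega(a_1,\dots,a_\ell)$ with respect to the uniform law;*

(ii) *the divergence of $(Y_1,\dots,Y_n)$ from the uniform law is at most $4^\ell n\delta^2$.*

PROOF. For $1\le i\le\ell$ let $I_i$ be the set of words over $[N]$ of length $\min(i-1,\ell-i)$. Then $\prod_i|I_i|=N^{s_\ell}$. A state is
$$z=(a,\sigma^1,\dots,\sigma^\ell),\qquad a\in[N],\quad\sigma^i\in\{\pm1\}^{I_i}.$$
Here $\sigma^1$ and $\sigma^\ell$ are single signs, and the visible part is $Y=(a,\sigma^1,\sigma^\ell)$. Write $z'=(b,\tau^1,\dots,\tau^\ell)$ for a second state and put $k:=\lceil\ell/2\rceil$. With $\operatorname{sgn}0:=0$, define
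$$W_i(z,z'):=\operatorname{sgn}\sum_{u\in I_i}\sigma^i_u\tau^{i+1}_{ua}\quad(1\le i<k),\qquad W_i(z,z'):=\operatorname{sgn}\sum_{v\in I_{i+1}}\sigma^i_{bv}\tau^{i+1}_v\quad(k<i<\ell).$$

Let $c_i$ be $|I_i|^{-1}$ times the mean absolute value of a sum of $|I_i|$ independent signs. Comparison of second and fourth moments gives $(3|I_i|)^{-1/2}\le c_i\le|I_i|^{-1/2}$. By symmetry,
$$\operatorname{Ave}_{\sigma^i}\sigma^i_uW_i=c_i\tau^{i+1}_{ua}\quad(i<k),\qquad\operatorname{Ave}_{\tau^{i+1}}\tau^{i+1}_vW_i=c_{i+1}\sigma^i_{bv}\quad(i>k).\tag{4.1}$$
Thus these functions carry letters towards the middle from both sides.

In the middle we choose a function $W_k$ of $(a,b,\sigma^k,\tau^{k+1})$, bounded by 1 and odd in each of $\sigma^k$ and $\tau^{k+1}$, such that
$$\operatorname{Ave}_{\sigma^k,\tau^{k+1}}\sigma^k_u\tau^{k+1}_vW_k=\tfrac13(|I_k||I_{k+1}|)^{-1/2}\,\omega(uabv).\tag{4.2}$$
To see that it exists, fix $a,b$. A bilinear form $\xi$ in two independent vectors of signs satisfies $\operatorname{Ave}\xi^4\le9(\operatorname{Ave}\xi^2)^2$, and hence $(\operatorname{Ave}\xi^2)^{1/2}\le3\operatorname{Ave}|\xi|$. So the right side of (4.2) defines a functional of norm at most 1 on the subspace of bilinear forms in $L^1$. Extend it by the Hahn–Banach theorem, and take the part of the representing function which is odd in both vectors.

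Put
$$p_\omega:=1+\frac\eta\ell\sum_{i=1}^{\ell-1}W_i.$$
Each $W_i$ is odd in $\sigma^i$ and in $\tau^{i+1}$, so $p_\omega$ is a doubly stochastic density.

The density $g_t$ of $(Y_1,\dots,Y_t)$ is the average of $\prod_{s<t}p_\omega(z_s,z_{s+1})$ over the hidden signs. Expand the product. For $1<i<\ell$, the $i$th sign vector of $z_s$ occurs only in $W_{i-1}(z_{s-1},z_s)$ and $W_i(z_s,z_{s+1})$, and both are odd in it. A term therefore survives only if it is a product of complete runs
$$(\eta/\ell)^{\ell-1}\,W_1(z_s,z_{s+1})\,W_2(z_{s+1},z_{s+2})\cdots W_{\ell-1}(z_{s+\ell-2},z_{s+\ell-1}).$$
Different runs use different transitions and different hidden signs. Applying (4.1) from both ends and then (4.2), we find that the run above has average
$$\delta\,\zeta_s\zeta'_{s+\ell-1}\,\omega(a_s,\dots,a_{s+\ell-1}),\qquad\delta:=\tfrac13(\eta/\ell)^{\ell-1}(|I_k||I_{k+1}|)^{-1/2}\prod_{i\ne k,k+1}c_i.$$
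This proves (i) and the bounds on $\delta$.

It also shows that $g_t=1$ for $t<\ell$ and that $|g_t-g_{t-1}|=\delta g_{t-\ell+1}$ for $t\ge\ell$. Since $p_\omega\ge\frac12$, every conditional density $g_t/g_{t-1}$ is at least $\frac12$. Hence $|g_t/g_{t-1}-1|\le2^\ell\delta$. The chain rule, with each conditional divergence bounded by the corresponding $\chi^2$-distance, gives (ii). □

THEOREM 4.1. *Assume* (2.2), *and let $2\le m\le\infty$ and $0<\eta\le\frac12$. There is a $c=c(D,K,m,\eta)>0$ with the following property. For every $n$ and every estimate $\hat P_n$, some stationary Markov law $P$ on $\mathscr X$ with $|p-1|\le\eta$ satisfies*
$$P[\bar d_m(\hat P_n,P)]\ge cn^{-\alpha_m}.$$

PROOF. Fix an integer $2\le\ell\le m$ and put $N:=\lceil C_1n^{1/(\ell+s_\ell)}\rceil$, with $C_1=C_1(\ell)$ large. By the Varshamov–Gilbert bound there is a set $\Omega$ of at least $2^{N^\ell/8}$ functions $\omega$, any two of which differ on at least an eighth of $[N]^\ell$. The chains of Lemma 4.2 satisfy condition (a) of Lemma 4.1 with $V=4N$ and $\varepsilon=\delta/8$. They satisfy (b) because
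$$4^\ell n\delta^2\le4^\ell C_1^{-(\ell+s_\ell)}N^\ell.$$
Hence for some $P$
$$P[\bar d_\ell(\hat P_n,P)]\ge cN^{-1/D-s_\ell/2}\ge c'\,n^{-(s_\ell+2/D)/(2(s_\ell+\ell))}.$$
For $m=\infty$ take $\ell=2R$ and use $\bar d\ge\bar d_\ell$. For finite $m$ use $\bar d_m\ge(\ell/m)\bar d_\ell$. The remaining bound $cn^{-1/2}$ holds already for i.i.d. observations on two points. □

For small $\eta$ these laws belong to both $\mathfrak D^+$ and $\mathfrak D$. So all exponents in Theorem 3.1 are exact, and for $D>2$ so is the order of the error. On the cube, the measures in Lemma 4.1 may be taken uniform on subcubes, so the lower bound does not depend on singular marginals.

Finally we show that the upper bound on the density cannot be omitted.

THEOREM 4.2. *Assume* (2.2), *and let $2\le m<\infty$ and $0<\eta\le\frac12$. For every $n$ and every estimate, some stationary Markov law $P$ on $\mathscr X$ with $p\ge1-\eta$ satisfies*
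$$P[\bar d_m(\hat P_n,P)]\ge c(D,K,m,\eta)\,n^{-1/(mD)}.$$
*These laws satisfy* (2.3) *with $\gamma=1$ and $\rho=\eta$. Thus $(D_0)$ with fixed constants gives no polynomial speed in $\bar d$.*

PROOF. Use letters $(a,\zeta)\in[N]\times\{\pm1\}$. Let $\nu_\omega$ be the law on words of length $m$ with density $1+\frac12\zeta_1\zeta_m\omega(a_1,\dots,a_m)$. A state consists of a word and a pointer to one of its letters, which is the visible one. The stationary law is the product of $\nu_\omega$ and the uniform law of the pointer.

With probability $1-\eta$, draw the next state afresh from this law. Otherwise advance the pointer, passing from the end of a word to the beginning of a fresh one. Both moves preserve the stationary law, and $p_\omega\ge1-\eta$.

Given the moves and the pointer positions, the visible sequence consists of independent pieces, each uniform unless it is a complete word. So the density of $(Y_1,\dots,Y_n)$ is at most $(3/2)^n$, and that of $(Y_1,\dots,Y_m)$ is
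$$1+\frac{\eta^{m-1}}{2m}\,\zeta_1\zeta_m\,\omega(a_1,\dots,a_m).$$
Take $N=\lceil C_1n^{1/m}\rceil$ and $\Omega$ as before. Lemma 4.1 applies with $\ell=m$ and a constant $\varepsilon$, and gives the stated bound. The last assertion follows because $\bar d\ge\bar d_m$ for every $m$. □

## REFERENCES

[1] BACKHOFF, J., BARTL, D., BEIGLBÖCK, M. and WIESEL, J. (2022). Estimating processes in adapted Wasserstein distance. *Ann. Appl. Probab.* **32** 529–550.

[2] BARTL, D. and ECKSTEIN, S. (2025). Fast Wasserstein rates for estimating probability distributions of probabilistic graphical models. arXiv:2510.09270.

[3] BOISSARD, E. and LE GOUIC, T. (2014). On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. *Ann. Inst. H. Poincaré Probab. Statist.* **50** 539–563.

[4] CAPPÉ, O., MOULINES, E. and RYDÉN, T. (2005). *Inference in Hidden Markov Models*. Springer, New York.

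[5] DOOB, J. L. (1953). *Stochastic Processes*. Wiley, New York.

[6] DUDLEY, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* **40** 40–50.

[7] FOURNIER, N. and GUILLIN, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* **162** 707–738.

[8] GÄNSSLER, P. (1970). Note on a result of Dudley on the speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* **41** 1339–1343.

[9] GRAY, R. M., NEUHOFF, D. L. and SHIELDS, P. C. (1975). A generalization of Ornstein's $\bar d$ distance with applications to information theory. *Ann. Probab.* **3** 315–328.

[10] HAN, Y., JIANG, T. and WU, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.

[11] HSU, D., KAKADE, S. M. and ZHANG, T. (2012). A spectral algorithm for learning hidden Markov models. *J. Comput. System Sci.* **78** 1460–1480.

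[12] MARTON, K. (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.* **24** 857–866.

[13] MOORE, B. C. (1981). Principal component analysis in linear systems: controllability, observability, and model reduction. *IEEE Trans. Automat. Control* **26** 17–32.

[14] ORNSTEIN, D. S. and WEISS, B. (1990). How sampling reveals a process. *Ann. Probab.* **18** 905–930.

[15] SHAH, R. D. and PETERS, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* **48** 1514–1538.

[16] TALATA, Z. (2013). Divergence rates of Markov order estimators and their application to statistical estimation of stationary ergodic processes. *Bernoulli* **19** 846–885.

[17] TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[18] VANDERMEULEN, R. A., TAI, W. M. and ARAGAM, B. (2024). Breaking the curse of dimensionality in structured density estimation. arXiv:2410.07685.

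[19] YATRACOS, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** 768–774.
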